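# Optimal Constants in Bounds on the Error of Saddlepoint Approximations, with Applications to Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the saddlepoint approximation of the cumulative distribution function (CDF) of a sum of $n\ge2$ independent random variables whose tilted distributions have finite absolute third moments. For identically distributed summands with standardized tilted absolute third moment $\beta$, the error is shown to be at most the Chernoff factor times
$$\frac1{\sqrt n}\min\left\{\sqrt{2/\pi}\,\beta,\ \eta\,(\beta+1)\right\},\qquad \eta=0.46882\ldots$$
The constant $\sqrt{2/\pi}$ is optimal among bounds proportional to $\beta$, and $\eta$ is the optimal coefficient of $\beta$ among affine bounds. This improves the bound of Anade, Gorce, Mary, and Perlaza for every $\beta$, beyond what any value of the Berry–Esseen constant would give. The bound involving $\eta$ extends to non-identically distributed summands. Bounds on the relative error with optimal leading terms are also obtained. The results are applied to the dependence testing (DT) and meta converse (MC) bounds for product distributions.

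## 1. Introduction

Let $Y_1,\dots,Y_n$, with $n\ge2$, be independent real random variables. Let $F$ be the CDF of their sum, and let $K(t)=\sum_j\ln\mathbb E[e^{tY_j}]$. When $K(\theta)<\infty$, denote by $Y_j^{(\theta)}$ independent random variables with the tilted distributions $e^{\theta y}P_{Y_j}(\mathrm dy)/\mathbb E[e^{\theta Y_j}]$.

Throughout, $\theta$ is called a *saddlepoint at* $a\in\mathbb R$ if $K(\theta)<\infty$ and:

1. the $Y_j^{(\theta)}$ have finite absolute third central moments $T_j$;
2. their means add up to $a$; and
3. their variances $\sigma_j^2$ add up to some $V>0$.

Define
$$L=\frac{\sum_jT_j}{V^{3/2}},\qquad L_0=\frac{\sum_j\sigma_j^3}{V^{3/2}}\le L,\qquad \lambda=|\theta|\sqrt V,\qquad \mathcal E=e^{K(\theta)-\theta a}.$$
For independent and identically distributed (i.i.d.) summands, $L=\beta/\sqrt n$ and $L_0=1/\sqrt n$, where $\beta=T_1/\sigma_1^3\ge1$. With $Q$ the standard Gaussian complementary CDF, the saddlepoint approximation [2,3] is
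$$\hat F(a)=\begin{cases}\mathcal E\,m,&\theta\le0,\\ 1-\mathcal E\,m,&\theta>0,\end{cases}\qquad\text{where } m=e^{\lambda^2/2}Q(\lambda).$$

For a fixed distribution and $n\to\infty$, the behavior of the tail probability was determined by Bahadur and Ranga Rao [4], and it depends on whether the distribution is lattice. Finite-sample estimates are available under Bernstein-type conditions [5,6]. Using only tilted third moments, Anade, Gorce, Mary, and Perlaza [1, Theorem 3] proved for i.i.d. summands that
$$|F(a)-\hat F(a)|\le\mathcal E\min\left\{1,\frac{2\xi}{\sqrt n}\right\},\qquad \xi=0.33554\,(\beta+0.415).\tag{1}$$
Here $\xi/\sqrt n$ is a Berry–Esseen bound. The factor $2$ comes from a triangle inequality, whose tightening is proposed as further work in [1].

### 1.1. Contributions

Theorem 1 replaces $2\xi$ in (1) by $\min\{\sqrt{2/\pi}\,\beta,\ \eta(\beta+1)\}$. For non-identically distributed summands, it gives the bound $\mathcal E\,\eta(L+L_0)$. Here,
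$$\eta=\max_{x>0}\sqrt x\,e^{-x}I_0(x)=0.468822\ldots,\qquad I_0(x)=\frac1\pi\int_0^\pi e^{x\cos t}\,\mathrm dt.$$
Theorem 2 bounds the relative error from both sides. Theorem 3 shows that $\sqrt{2/\pi}$, the coefficient $\eta$ of $\beta$, and the leading terms of Theorem 2 are optimal.

Both constants are known from other problems. Dinev and Mattner [11] identified $\sqrt{2/\pi}$ as the *asymptotic* Berry–Esseen constant for intervals, for a fixed distribution and $n\to\infty$. Baillon, Cominetti, and Vaisman [12] showed that $\eta$ is the sharp constant for point probabilities of sums of Bernoulli variables.

The proofs do not use the Berry–Esseen theorem. For moderate tilts, they use the band-limited majorant and minorant of the truncated exponential due to Graham and Vaaler [13], in the spirit of Prawitz's smoothing inequality [14]. These are combined with the characteristic function estimates of Prawitz [15] and Tyurin [16]. For large tilts, they use a reweighted form of the Jensen argument in Esseen's proof of the Kolmogorov–Rogozin inequality [17]. The upper estimates in both regimes are reduced to one concentration integral (Lemma A2), and so no remainder term appears.

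### 1.2. Applications

The DT and MC bounds [18] involve tail probabilities of information densities, which are commonly evaluated by saddlepoint methods [1,7]. Theorem 4 narrows the intervals that [1] guarantees for these quantities. It also allows the distributions to vary across channel uses.

## 2. Sums of Independent Random Variables

### 2.1. Bounds Inherited from the Normal Approximation

The argument of [1] bounds $|F(a)-\hat F(a)|/\mathcal E$ by twice any Berry–Esseen bound for the tilted sum. With Shevtsova's constants [8], the i.i.d. bound becomes
$$\frac2{\sqrt n}\min\{0.469\beta,\ 0.3322(\beta+0.429),\ 0.3031(\beta+0.646)\},\tag{2}$$
and the general bound becomes
$$2\min\{0.5583L,\ 0.3723(L+0.5L_0),\ 0.3057(L+L_0)\}.\tag{3}$$
He and Cheng [10] recently showed that, for i.i.d. summands and $n$ above a universal threshold, $0.469$ can be replaced by $c_E=0.4097\ldots$ No smaller value is possible [9]. This argument therefore cannot give a bound $C\beta/\sqrt n$ with $C<2c_E=0.8194\ldots$

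### 2.2. Error of the Saddlepoint Approximation

**Theorem 1.** *Let $Y_1,\dots,Y_n$, $n\ge2$, be independent, and let $\theta$ be a saddlepoint at $a$. Then*
$$|F(a)-\hat F(a)|\le\mathcal E\min\{1,\ \eta(L+L_0)\}.\tag{4}$$
*If the summands are i.i.d., then*
$$|F(a)-\hat F(a)|\le\mathcal E\min\left\{1,\ \sqrt{\frac2\pi}\frac{\beta}{\sqrt n},\ \eta\,\frac{\beta+1}{\sqrt n}\right\}.\tag{5}$$

*Proof.* See Appendix A. ∎

The last two terms in (5) coincide at $\beta=1.4247\ldots$ For every $\beta$, their minimum is smaller than $2\xi/\sqrt n$, than (2), and than $2c_E\beta/\sqrt n$. Its ratio to $2\xi/\sqrt n$ is about $0.84$ at $\beta=1$, never exceeds $0.921$, and tends to about $0.70$ as $\beta\to\infty$. Likewise, $\eta(L+L_0)$ is smaller than (3).

Far from the mean, these absolute bounds can exceed the tail probability itself. The next theorem therefore considers the ratio
$$\varrho=\frac{F(a)}{\hat F(a)}\quad\text{if }\theta\le0,\qquad\qquad \varrho=\frac{1-F(a)}{1-\hat F(a)}\quad\text{if }\theta>0.$$
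Let
$$\delta=L+L_0,\qquad u=\lambda\delta,\qquad B(x)=\frac{x}{1-e^{-x}},\quad B(0)=1.$$
For i.i.d. summands, $u=|\theta|\sigma_1(\beta+1)$, which does not depend on $n$ when $\theta$ is fixed.

**Theorem 2.** *For independent summands and a saddlepoint $\theta$ at $a$,*
$$B(-u)-6\delta\ \le\ \varrho\ \le\ B(u)\,(1+6.4\,\delta).$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *The following hold within the class of i.i.d. summands with finite support.*

*(i) If $|F(a)-\hat F(a)|\le\mathcal E\,(C_1\beta+C_2)/\sqrt n$ for all such summands, all $n\ge2$, and all saddlepoints, then $C_1+C_2\ge\sqrt{2/\pi}$ and $C_1\ge\eta$.*

*(ii) For every $u>0$, there are sums with this value of $u$ and with $\delta\to0$ for which $\varrho\to B(u)$. There are others for which $\varrho\to B(-u)$.*

*Proof.* See Appendix C. ∎

### 2.3. Example

Let the summands be Bernoulli with parameter $0.2$, as in [1, Example 1], and let $a=n/10$. Then $\theta=\ln(4/9)$, $\sigma_1=0.3$, $\beta=41/15$, and $u=0.908\ldots$ Theorem 1 lowers the coefficient $2\xi=2.112\ldots$ to $1.750\ldots$

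Since $m\le1/(\lambda\sqrt{2\pi})$ and $2\xi\sqrt{2\pi}\,|\theta|\sigma_1=1.288\ldots>1$, the lower bound on $F(a)$ given by (1) is negative for every $n$. As $n\to\infty$, (1) confines $\varrho$ only to $[0,\,2.29]$, whereas Theorem 2 confines it to $[0.61,\,1.53]$.

## 3. Application to Information Theory: Channel Coding

### 3.1. System Model

Consider $n\ge2$ uses of a memoryless channel $P_{\mathbf Y|\mathbf X}$ and $M$ equiprobable messages. Let $P_{\mathbf X}$ and $Q_{\mathbf Y}$ be product distributions, whose factors need not be identical. Assume that $P=P_{\mathbf X}P_{\mathbf Y|\mathbf X}$ and $\bar P=P_{\mathbf X}Q_{\mathbf Y}$ are mutually absolutely continuous. Then $\iota=\ln(\mathrm dP/\mathrm d\bar P)$ is a sum of independent terms under either measure. For $\gamma>0$, let
$$U(\gamma)=P[\iota\le\ln\gamma]+\gamma\,\bar P[\iota>\ln\gamma].$$

### 3.2. Dependence Testing and Meta Converse Bounds

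The DT upper bound on the minimum average decoding error probability is $U((M-1)/2)$, with $Q_{\mathbf Y}$ the output distribution. The MC lower bound is $\max_\gamma\{U(\gamma)-\gamma/M\}$, provided that, as assumed in [1], its infimum over input distributions is attained at the product distribution $P_{\mathbf X}$. Let $\hat U(\gamma)$ be obtained from $U(\gamma)$ by replacing both probabilities by their saddlepoint approximations.

**Theorem 4.** *In the model of Section 3.1, let $\theta$ be a saddlepoint of $\iota$ under $P$ at $\ln\gamma$, with associated quantities $V$, $\delta$, $\mathcal E$. Then*
$$|U(\gamma)-\hat U(\gamma)|\le2\eta\,\delta\,\mathcal E.$$
*If the terms of $\iota$ are i.i.d., this difference is also at most $2\sqrt{2/\pi}\,\beta\,\mathcal E/\sqrt n$. If $-1<\theta\le0$ and $\bar u=\max\{-\theta,1+\theta\}\sqrt V\delta$, then*
$$B(-\bar u)-6\delta\le U(\gamma)/\hat U(\gamma)\le B(\bar u)(1+6.4\,\delta).$$

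*Proof.* Under $\bar P$, the cumulant generating function of $\iota$ is $K(t-1)$. Hence $\theta+1$ is a saddlepoint at $\ln\gamma$, with the same tilted distributions and with Chernoff factor $\mathcal E/\gamma$. Apply Theorems 1 and 2 to each term of $U$, noting that $B$ is increasing. ∎

The corresponding error term in [1] is $4\xi\mathcal E/\sqrt n$.

## 4. Discussion and Further Work

By Theorems 1 and 3, the smallest number that can replace the factor $2$ in (1), uniformly in $\theta$, lies between $1.68$ and $1.85$. In particular, the factor cannot simply be deleted. At $\theta=0$, the Berry–Esseen theorem remains sharper than Theorem 1.

Two questions are left open. The first is whether the bound $\sqrt{2/\pi}\,L\,\mathcal E$ holds for non-identically distributed summands. The results above place the optimal constant for that case in $[\sqrt{2/\pi},\,2\eta]$. The second is the smallest $C_2$ that can accompany $C_1=\eta$ in the i.i.d. case, which lies in $[\sqrt{2/\pi}-\eta,\ \eta]$.

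## Appendix A. Proof of Theorem 1

### A.1. Normalization

Let $\xi_j=\pm(Y_j^{(\theta)}-\mathbb E[Y_j^{(\theta)}])/(\delta\sqrt V)$, with the plus sign if and only if $\theta>0$. Let $s_j^2=\mathbb E[\xi_j^2]$, $S=\sum_j\xi_j$, and $\mu=\delta^{-2}$. Then
$$\sum_js_j^2=\sum_j\left(\mathbb E|\xi_j|^3+s_j^3\right)=\mu.\tag{6}$$
Let $Z$ be centered Gaussian with variance $\mu$. Denote the characteristic functions of $S$ and $Z$ by $f$ and $f_Z$. Put
$$p_+=\mathbb E[e^{-uS}\mathbf 1_{\{S\ge0\}}],\qquad p_-=\mathbb E[e^{-uS}\mathbf 1_{\{S>0\}}],$$
and note that $m=\mathbb E[e^{-uZ}\mathbf 1_{\{Z>0\}}]$. A change of measure gives $F(a)=\mathcal Ep_+$ if $\theta\le0$, and $1-F(a)=\mathcal Ep_-$ if $\theta>0$. As $p_\pm,m\in[0,1]$, the error is at most $\mathcal E$.

Two cases are treated together.

* **Case 1.** The summands are arbitrary, $\epsilon=\eta\delta$, and $H(z)=e^{-z/2}$.
* **Case 2.** The summands are i.i.d. with $\beta\le3/2$, $\epsilon=\sqrt{2/\pi}\,\beta/\sqrt n$, and $H(z)=(1-z/n)_+^{n/2}$. Here $\mu=n/(\beta+1)^2$.

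For $\beta>3/2$, (5) follows from (4). Since $p_-\le p_+$, it suffices to prove in both cases that
$$p_+\le m+\epsilon\qquad\text{and}\qquad p_-\ge m-\epsilon.\tag{7}$$
By continuity in $u$ with $S$ fixed, assume $u>0$. In both cases, $H$ is convex and nonincreasing, $H(z)\le e^{-z/2}$, and
$$c:=\sqrt{2\pi}\,\epsilon/\delta\in[1,\,1.2].$$

For $0\le t\le\pi$, let
$$r(t)=t\sqrt{1-t/5},\qquad G(t)=H(\mu r(t)^2).$$
Since $rr'=t(1-0.3t)$ and $r^2<4$, the function $r$ is increasing, and $G$ is smooth and decreasing.

**Lemma A1.** *For $0<t\le\pi$:*

*(i) $|f(t)|\le G(t)$ and $|f(2\pi-t)|\le G(t)$;*

*(ii) $|f(t)-f_Z(t)|\le\frac16\mu t^3e^{-\mu r(t)^2/2}$;*

*(iii) $|\operatorname{Im}f(t)|\le-\dfrac{t^2G'(t)}{6(1-0.3t)}$. In Case 1, this bound also holds for $|f(t)-f_Z(t)|$.*

**Lemma A2.** *For every $v\ge0.84$,*
$$\frac1\pi\int_0^\pi H\big(2\mu v(1-\cos t)\big)\,\mathrm dt\le\frac{\epsilon}{\sqrt v}.$$
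*Moreover, $\frac1\pi\int_0^\pi G(t)\,\mathrm dt\le\epsilon/\sqrt{0.84}$.*

These lemmas are proved in Appendices D and E.

### A.2. Band-Limited Majorant and Minorant

Define the entire functions
$$g_+(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{k\ge0}e^{-uk}\left[\frac1{(x-k)^2}-\frac u{x-k}+\frac ux\right],\qquad g_-(x)=g_+(x)-\frac{\sin^2\pi x}{\pi^2x^2}.$$
Graham and Vaaler [13] showed that, on the real line,
$$g_-(x)\le e^{-ux}\mathbf 1_{\{x>0\}}\le e^{-ux}\mathbf 1_{\{x\ge0\}}\le g_+(x).$$
In particular, both functions are integrable. Let $\hat g_\pm(t)=\int g_\pm(x)e^{-itx}\mathrm dx$. For $0<t<2\pi$, write
$$\tau=\frac t{2\pi},\qquad y=\sin\frac t2,\qquad b=\sinh\frac u2,$$
$$A(t)=\frac1{1-e^{-u-it}}=\frac12+\frac{\sinh u-i\sin t}{4(b^2+y^2)},\qquad |A(t)|=\frac{e^{u/2}}{2\sqrt{b^2+y^2}}.$$
The transforms of $\sin^2(\pi x)/(\pi x)^2$ and $\sin^2(\pi x)/(\pi^2x)$ equal $1-\tau$ and $-i/(2\pi)$ on $(0,2\pi)$, and vanish for $|t|>2\pi$. Termwise transformation in $L^2$ gives
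$$\hat g_+(t)=(1-\tau)A(t)+\frac{iu}{2\pi}\big(A(t)-A(0)\big),\qquad \hat g_-(t)=\hat g_+(t)-(1-\tau).$$
Equivalently,
$$\begin{aligned}\hat g_+(t)&=A(t)\Big[1-\tau+B(-u)\frac y\pi e^{-it/2}\Big],\\ \hat g_-(t)&=A(t)\Big[(1-\tau)e^{-u-it}+B(-u)\frac y\pi e^{-it/2}\Big].\end{aligned}\tag{8}$$
The real and imaginary parts are given by
$$\operatorname{Re}\hat g_+(t)=\frac{1-\tau}2+\frac{(1-\tau)\sinh u+\frac u{2\pi}\sin t}{4(b^2+y^2)}\ \ge\ \frac{1-\tau}2,\tag{9}$$
$$J(t):=-\operatorname{Im}\hat g_\pm(t)=\frac{y^2}{b^2+y^2}\cdot\frac{\frac u2\coth\frac u2+(\pi-\frac t2)\cot\frac t2}{2\pi}\ \ge\ 0.\tag{10}$$
The inequality in (9) uses $\sin t\ge-(2\pi-t)$. The one in (10) uses $x\cot x\le1$ at $x=\pi-t/2$. Note also that
$$\operatorname{Re}\hat g_+(t)+\operatorname{Re}\hat g_+(2\pi-t)=\operatorname{Re}A(t).\tag{11}$$
By Fourier inversion, $\mathbb E[g_\pm(S)]=\frac1\pi\int_0^{2\pi}\operatorname{Re}(\hat g_\pm f)\,\mathrm dt$, and similarly for $Z$.

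Let $\Lambda$ be the probability measure on $(0,\pi]$ with density $-G'$ and an atom of mass $G(\pi)$ at $\pi$. For integrable $\kappa$, Fubini's theorem gives
$$\int_0^\pi\kappa(t)G(t)\,\mathrm dt=\int\Big(\int_0^t\kappa(s)\,\mathrm ds\Big)\Lambda(\mathrm dt).\tag{12}$$
For $\kappa\ge0$ on $(0,2\pi)$, define
$$N_\kappa(t)=\int_0^t\kappa(2\pi-s)\,\mathrm ds+\begin{cases}\dfrac{t^2\kappa(t)}{6(1-0.3t)},&0<t\le\pi/2,\\[2mm] \displaystyle\int_{\pi/2}^t\kappa(s)\,\mathrm ds,&\pi/2<t\le\pi.\end{cases}$$
Lemma A1 and (12) imply
$$\int_0^{\pi/2}\kappa\,|\operatorname{Im}f|\,\mathrm dt+\int_{\pi/2}^{2\pi}\kappa\,|f|\,\mathrm dt\le\int N_\kappa\,\mathrm d\Lambda.\tag{13}$$
In Case 1, (13) also holds with $|f-f_Z|$ in place of $|\operatorname{Im}f|$.

The next lemma, proved in Appendix F, does not involve the summands. Let
$$J_0(t)=\frac{1+(\pi-\frac t2)\cot\frac t2}{2\pi},\qquad R(t)=\sqrt{\frac{(1-\tau)^2}4+J_0(t)^2}.$$

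**Lemma A3.** *(i) If $0<u\le4$ and $0<t\le\pi$, then*
$$\int_0^t\operatorname{Re}A(s)\,\mathrm ds+N_J(t)\le\arctan\frac{r(t)}u+0.914\,t.$$

*(ii) If $0<t\le\pi$, then $N_R(t)\le0.388\,t$.*

*(iii) If $0<u\le1$, then $|\hat g_-|\le R$ on $(0,2\pi)$, and $\operatorname{Re}\hat g_-\le0$ on $[\pi/2,2\pi)$.*

### A.3. The Upper Bound for $u\le4$

By (9)–(13), Lemma A1(i), and Lemma A3(i),
$$\pi p_+\le\int_0^\pi G\operatorname{Re}A\,\mathrm dt+\int_0^{2\pi}J\,|\operatorname{Im}f|\,\mathrm dt\le\int\Big(\arctan\frac{r(t)}u+0.914\,t\Big)\Lambda(\mathrm dt).$$
By (12) and $G\le e^{-\mu r^2/2}$,
$$\int\arctan\frac ru\,\mathrm d\Lambda=\int_0^\pi\frac{ur'}{u^2+r^2}\,G\,\mathrm dt\le\int_0^\infty\frac{u\,e^{-\mu x^2/2}}{u^2+x^2}\,\mathrm dx=\frac\pi2\,\mathbb E[e^{-u|Z|}]=\pi m.$$
Also, $\int t\,\Lambda(\mathrm dt)=\int_0^\pi G\,\mathrm dt$. Lemma A2 now gives $p_+\le m+0.914\,\epsilon/\sqrt{0.84}$. This is less than $m+\epsilon$, since $\sqrt{0.84}>0.916$.

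### A.4. The Upper Bound for $u\ge4$

Assume $\epsilon<1$, as otherwise there is nothing to prove. Let $\xi_j'$ be an independent copy of $\xi_j$, and let $\Delta_j=|\xi_j-\xi_j'|$. Put
$$D(t)=\sum_j\big(1-|\mathbb E[e^{it\xi_j}]|^2\big)=\sum_j\mathbb E[1-\cos t\Delta_j].$$
In both cases, $|f|\le H(D)$.

Let $W>0$ have the distribution $(2\mu)^{-1}\sum_jw^2P_{\Delta_j}(\mathrm dw)$. Since
$$\mathbb E[\Delta_j^3]\le\mathbb E[\Delta_j^2(|\xi_j|+|\xi_j'|)]\le2(\mathbb E|\xi_j|^3+s_j^3),$$
(6) gives $\mathbb E[W]\le1$. Hence $\mathbb E[(3-2W)_+]\ge1$.

Let $W_*\in(0,3/2)$ have the distribution proportional to $(3-2w)_+P_W(\mathrm dw)$, and let $v(w)=1/(w^2(3-2w))\ge1$. Then
$$D(t)=2\mu\,\mathbb E\Big[\frac{1-\cos tW}{W^2}\Big]\ge\mathbb E\big[2\mu\,v(W_*)(1-\cos tW_*)\big].$$
By Jensen's inequality,
$$p_+\le\mathbb E[e^{-u|S|}]\le\int_{\mathbb R}\frac{u\,|f(t)|\,\mathrm dt}{\pi(u^2+t^2)}\le\sup_{0<w<3/2}\int_{\mathbb R}\frac{u\,H\big(2\mu v(w)(1-\cos tw)\big)}{\pi(u^2+t^2)}\,\mathrm dt.$$
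Under this Cauchy distribution, $tw$ modulo $2\pi$ has density
$$\frac{\sinh uw}{2\pi(\cosh uw-\cos x)}\le\frac{\coth(uw/2)}{2\pi}.$$
Use Lemma A2 and $\coth^2x\le1+x^{-2}$. With $z=4/u^2\le1/4$, this gives
$$\frac{p_+^2}{\epsilon^2}\le\sup_w\,(3-2w)(w^2+z)=\sup_w\big[1+z+2z(1-w)-(1+2w)(1-w)^2\big]\le1+z+z^2.$$
As $z+z^2\le5/u^2\le1.25/u$, it follows that $p_+\le\epsilon+0.625\,\epsilon/u$.

On the other hand, $\epsilon<1$ implies $c\delta^2<2\pi$. The standard lower bound on Mills' ratio then gives
$$m\ge\frac{\lambda}{\sqrt{2\pi}\,(1+\lambda^2)}=\frac{\epsilon}{u\,(c+c\delta^2/u^2)}\ge\frac{\epsilon}{u\,(1.2+\pi/8)}\ge\frac{0.625\,\epsilon}u.$$
Thus $p_+\le m+\epsilon$.

### A.5. The Lower Bound

Since $c\ge1$, it suffices to prove $m-p_-\le\delta/\sqrt{2\pi}$ for arbitrary summands. The function $G$ of Case 1 is therefore used here.

If $u\ge1$, the claim follows from $m\le1/(\lambda\sqrt{2\pi})=\delta/(u\sqrt{2\pi})$.

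Let $u<1$. The density of $Z$ is at most $\delta/\sqrt{2\pi}$, so
$$m-\mathbb E[g_-(Z)]\le\frac\delta{\sqrt{2\pi}}\Big(\frac1u-\frac1{e^u-1}\Big)\le\frac{\delta}{2\sqrt{2\pi}}.$$
By Lemma A3(iii), the contribution of $f_Z$ on $[\pi/2,2\pi]$ to $\mathbb E[g_-(Z)]$ is nonpositive. Hence (13), Lemma A3, and Lemma A2 give
$$\mathbb E[g_-(Z)]-\mathbb E[g_-(S)]\le\frac1\pi\int_0^{\pi/2}R\,|f-f_Z|\,\mathrm dt+\frac1\pi\int_{\pi/2}^{2\pi}R\,|f|\,\mathrm dt\le\frac{0.388\,\eta\delta}{\sqrt{0.84}}.$$
The right-hand side is less than $0.199\,\delta<\delta/(2\sqrt{2\pi})$. Adding the two estimates and using $p_-\ge\mathbb E[g_-(S)]$ completes the proof of (7). ∎

## Appendix B. Proof of Theorem 2

The ratio $\varrho$ equals $p_+/m$ or $p_-/m$, and again $u>0$ may be assumed. The Gaussian mean residual life $1/(\sqrt{2\pi}\,m)-\lambda$ decreases in $\lambda$, so
$$1/m\le\sqrt{2\pi}\,\lambda+2.\tag{14}$$
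Let $w=(B(u)-1)/u\in[\frac12,1]$. The $L^1$ distances from $g_+$ and $g_-$ to the truncated exponential are $w$ and $1-w$. Bounding the density of $Z$ by $\delta/\sqrt{2\pi}$ and using (14) gives
$$\begin{aligned}\mathbb E[g_+(Z)]/m&\le1+w(u+0.8\delta)\le B(u)+0.8\delta,\\ \mathbb E[g_-(Z)]/m&\ge1-(1-w)(u+0.8\delta)\ge B(-u)-0.4\delta.\end{aligned}\tag{15}$$

It remains to replace $Z$ by $S$. Note that $|A|\le B(u)/u$ and $2y|A|\le e^{u/2}/\cosh(u/2)\le B(u)$. Note also that $e^{-u}\le B(-u)\le1$ and $B(u)B(-u)\le1$. By (8) and (14), both $|\hat g_+|/(mB(u))$ and $|\hat g_-|/m$ are therefore at most
$$\Big(\frac{\sqrt{2\pi}}\delta+\frac1y\Big)\Big(1-\tau+\frac y\pi\Big).\tag{16}$$
The second factor is at most $\min\{1,(2\pi-t)/\pi\}$.

For $0<t\le\pi$, it holds that $y\ge t/\pi$ and $r(t)^2\ge t^2/e$. Lemma A1 thus gives
$$|f-f_Z|(t)\le\tfrac16\mu t^3e^{-\mu t^2/(2e)},\qquad |f-f_Z|(2\pi-t)\le2e^{-\mu t^2/(2e)}.$$
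The integral of (16) against $|f-f_Z|/\pi$ over $(0,2\pi)$ is consequently at most
$$\frac1\pi\int_0^\infty\Big(\frac{\sqrt{2\pi}}\delta+\frac\pi t\Big)\Big(\frac{\mu t^3}6+\frac{2t}\pi\Big)e^{-\mu t^2/(2e)}\mathrm dt=\sqrt{2\pi}\Big(\frac{e^2}{3\pi}+\frac{2e}{\pi^2}+\frac{e^{3/2}}{12}+\frac{\sqrt e}\pi\Big)\delta<5.6\,\delta.$$
Together with (15) and $B(u)\ge1$, this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $\tilde P$ be a centered, nondegenerate distribution with finite support. For any $\theta$, take $P_Y(\mathrm dy)$ proportional to $e^{-\theta y}\tilde P(\mathrm dy)$. Then $\theta$ is a saddlepoint at $a=0$, and the tilted distribution is $\tilde P$. As $\theta\to-\infty$,
$$(F(0)-\hat F(0))/\mathcal E=p_+-m\longrightarrow\Pr[S=0].$$

*(i)* First let $\tilde P$ be uniform on $\{-1,1\}$ and let $n$ be even. Then $\beta=1$ and
$$\sqrt n\,\Pr[S=0]=\sqrt n\binom n{n/2}2^{-n}\longrightarrow\sqrt{2/\pi}.$$
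Hence $C_1+C_2\ge\sqrt{2/\pi}$.

Next fix $x>0$, and let $\tilde P$ put mass $x/(2n)$ at each of $\pm1$ and the rest at $0$. Then $\beta/\sqrt n=1/\sqrt x$. The tilted sum converges in distribution to the difference of two independent Poisson variables of mean $x/2$, so $\Pr[S=0]\to e^{-x}I_0(x)$. Thus $C_1\ge\sqrt x\,e^{-x}I_0(x)$ for all $x>0$, that is, $C_1\ge\eta$.

*(ii)* Take the first example with $|\theta|=u/2$. Then $\delta=2/\sqrt n$, $S$ is integer valued, and $m\sim\delta/(u\sqrt{2\pi})$. For each fixed $k$, $\Pr[S=k]\sim\delta/\sqrt{2\pi}$ and $\Pr[S=k]\le\Pr[S=0]$. By dominated convergence,
$$\frac{p_+}m\to u\sum_{k\ge0}e^{-uk}=B(u),\qquad \frac{p_-}m\to u\sum_{k\ge1}e^{-uk}=B(-u).$$
These are the limits of $\varrho$ for $\theta<0$ and $\theta>0$, respectively. ∎

## Appendix D. Proof of Lemma A1

Let $\varkappa=\max_{x>0}(\cos x-1+x^2/2)/x^3=0.09916\ldots$, which is attained at $t_0=3.9958\ldots$ Define $\psi(t)=t^2-2\varkappa t^3$ on $[0,t_0)$, $\psi(t)=2(1-\cos t)$ on $[t_0,2\pi]$, and $\psi(t)=0$ for $t>2\pi$. Both $\psi(t)$ and $2(1-\cos t)$ are at least $t^2-t^3/5$ for all $t\ge0$.

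Discard the summands with $s_j=0$. Let $f_j$ be the characteristic function of $\xi_j$, and let $h_j=1+\mathbb E|\xi_j|^3/s_j^3\ge2$. Under (6), Prawitz's inequalities [15], as stated in [16, Lemma 1], read
$$|f_j(t)|^2\le1-\psi(h_js_jt)/h_j^2,\qquad |f(t)|^2\le e^{-\mu\psi(t)},\qquad t\ge0.\tag{17}$$
Tyurin's inequality [16, Theorem 5, Equation (13)], applied to one summand, implies
$$|f_j(t)-e^{-s_j^2t^2/2}|\le\tfrac16t^3\,\mathbb E|\xi_j|^3,\qquad t\ge0.\tag{18}$$

*(i)* In Case 2, $h_js_j=1$ and $h_j^2=n/\mu$. So (17) gives $|f|\le H(\mu\psi)$ in both cases, and it remains to check that $\psi(2\pi-t)\ge r(t)^2$.

If $2\pi-t\ge t_0$, then $\psi(2\pi-t)=2(1-\cos t)\ge r(t)^2$. Otherwise $d=\pi-t<1$, and the cubic $x^2-x^3/5$ is larger at $\pi+d$ than at $\pi-d$ by $2d\,(2\pi-3\pi^2/5-d^2/5)\ge0$.

*(ii)* Let $d_j=(s_jt)^2/2-h_j(s_jt)^3/10$. Both $|f_j(t)|$ and $e^{-s_j^2t^2/2}$ are at most $e^{-d_j}$, and $\sum_jd_j=\mu r(t)^2/2$ by (6). Maximizing over $t$ gives $d_j\le50/(27h_j^2)\le1/h_j$. Hence
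$$e^{d_j}\,\mathbb E|\xi_j|^3\le\frac{\mathbb E|\xi_j|^3}{1-1/h_j}=\mathbb E|\xi_j|^3+s_j^3.$$
Telescoping the two products and using (18) and (6),
$$|f(t)-f_Z(t)|\le\frac{t^3}6\,e^{-\mu r(t)^2/2}\sum_je^{d_j}\,\mathbb E|\xi_j|^3\le\frac{\mu t^3}6\,e^{-\mu r(t)^2/2}.$$

*(iii)* In Case 1, $-G'=\mu t(1-0.3t)e^{-\mu r^2/2}$, so the claim follows from (ii). In Case 2, $-G'=\mu t(1-0.3t)(1-\mu r^2/n)^{n/2-1}$, and the claim follows from
$$|\operatorname{Im}f|\le n\,|\operatorname{Im}f_1|\,|f_1|^{n-1}\le\tfrac16\mu t^3(1-\mu r^2/n)^{(n-1)/2}.\qquad∎$$

## Appendix E. Proof of Lemma A2

**Case 1.** The left-hand side equals $e^{-\mu v}I_0(\mu v)\le\eta/\sqrt{\mu v}=\epsilon/\sqrt v$.

**Case 2.** Let $q=4v/(\beta+1)^2$ and $\alpha=v/\beta^2\le q$. Since $\frac2\pi\int_0^\infty e^{-n\alpha x^2/2}\mathrm dx=\epsilon/\sqrt v$, it suffices to prove
$$\int_0^{\pi/2}\Big[e^{-n\alpha x^2/2}-(1-q\sin^2x)_+^{n/2}\Big]\mathrm dx\ge0.$$
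Put $d(x)=e^{-\alpha x^2}-1+q\sin^2x$. By convexity, the integrand is at least $d(x)$ times the weight
$$\tfrac n2(1-q\sin^2x)^{n/2-1}\mathbf 1_{\{q\sin^2x<1\}}.$$
This weight is nonnegative and nonincreasing. It is therefore enough to show that $\int_0^xd(s)\,\mathrm ds\ge0$ for all $x\le\pi/2$.

The derivative $d'(x)$ has the sign of
$$\ln\frac q\alpha+\alpha x^2+\ln\frac{\sin2x}{2x}.$$
This expression is nonnegative at $0$, and it is concave in $x^2$ by the product formula for the sine. Thus $d'$ changes sign at most once, from positive to negative. Since $d(0)=0$, the same is true of $d$. So only $x=\pi/2$ needs checking, where the condition is
$$\Theta\Big(\frac{\pi^2v}{4\beta^2}\Big)\le\frac{2v}{(\beta+1)^2},\qquad \Theta(z)=\int_0^1(1-e^{-zs^2})\,\mathrm ds.$$
As $\Theta$ is concave and $\Theta(0)=0$, it suffices to take $v=0.84$. The values $\Theta(1.8)=0.3776\ldots$ and $\Theta'(1.8)=0.1269\ldots$ give the tangent bound $\Theta(z)\le0.15+0.127z$. The condition then follows from
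$$0.15(\beta+1)^2+0.264(1+1/\beta)^2\le1.68.$$
The left-hand side is convex in $\beta$. It equals $1.656$ at $\beta=1$ and is below $1.671$ at $\beta=3/2$, so the inequality holds on $[1,3/2]$.

**The bound on $G$.** It suffices to show that $r(t)^2\ge1.68(1-\cos t)$ on $[0,\pi]$. For $t\ge3$, this follows from $r(3)^2=3.6$. For $t\le3$, the bound $2(1-\cos t)\le t^2-t^4/12+t^6/360$ reduces it to
$$\Pi(t):=0.16-0.2t+0.07t^2-\tfrac7{3000}t^4\ge0.$$
On $[0,\sqrt5]$, $\Pi$ is convex, with $\Pi(1.85)>0.002$ and $|\Pi'(1.85)|<0.0001$, so it is positive. On $[\sqrt5,3]$, it is concave, and $\Pi(3)=0.001$, so it is positive there too. ∎

## Appendix F. Proof of Lemma A3

Let $\zeta(t)=1-\frac t2\cot\frac t2=\frac{t^2}{12}+\frac{t^4}{720}+\cdots$. This series has positive coefficients and converges on $[0,2\pi)$. Moreover,
$$2\pi J_0(2\pi-t)=\zeta(t),\qquad tJ_0(t)=1-(1-\tau)\zeta(t).$$
On $(0,\pi/2]$, $(tJ_0)'\ge-\zeta'(\pi/2)=-(\pi-2)/4>-0.3$. Thus $tJ_0-(1-0.3t)$ is nonnegative and increasing, and $tJ_0/(1-0.3t)$ is increasing. The same holds for $tR/(1-0.3t)$, because $t(1-\tau)$ increases. Evaluation at $\pi/2$ gives
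$$\frac{tJ_0(t)}{6(1-0.3t)}\le0.265,\qquad \frac{tR(t)}{6(1-0.3t)}\le0.3232,\qquad 0<t\le\frac\pi2.\tag{19}$$

### Proof of (i)

Let $\omega=u/\sinh u$, $\upsilon=\frac u2\coth\frac u2$, and $\chi=\frac1\pi\arctan\frac u\pi$.

*The real part.* The partial fraction expansion of $\coth$ gives
$$\operatorname{Re}A(s)=\frac12+\sum_{l\in\mathbb Z}\frac u{u^2+(s+2\pi l)^2}.$$
As $u/\sqrt3<\pi$, the sum over $l\ne0$ is convex on $[-\pi,\pi]$. It is also even, hence nondecreasing on $[0,\pi]$. Its integral over $[0,\pi]$ is $\pi\chi$, so its integral over $[0,t]$ is at most $\chi t$. For $l=0$, use $\arctan(t/u)-\arctan(r/u)\le\frac12\ln(t/r)$. Altogether,
$$\int_0^t\operatorname{Re}A(s)\,\mathrm ds\le\arctan\frac{r(t)}u+\Big(\frac12+\chi\Big)t+\ell(t),\qquad \ell(t)=-\frac14\ln\Big(1-\frac t5\Big).\tag{20}$$
By convexity, $\ell(t)\le0.0601t$ on $[0,\pi/2]$, and $\ell(t)+0.018\le0.085t$ on $[\pi/2,\pi]$.

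*The imaginary part.* Since $\upsilon-1\le u^2/12\le b^2/3$ and $2\pi J_0(t)\ge(2\pi-t)^2/12\ge y^2/3$, (10) gives $J\le J_0$ on $(0,2\pi)$.

For $t\le\pi$, use $\cot\frac t2\ge0$, $y^2/(b^2+y^2)\le1/(1+b^2)$, and $\upsilon/(1+b^2)=\omega$. Then (10) also gives
$$J(t)\le\omega J_0(t),\qquad J(t)+J(2\pi-t)\le\omega\Big[\frac1\pi+\frac{(\pi-t)\cot(t/2)}{2\pi}\Big].$$
For $t\le\pi/2$, the monotonicity of $\zeta(s)/s^2$ gives
$$\int_0^tJ_0(2\pi-s)\,\mathrm ds\le\frac{t\,\zeta(\pi/2)}{6\pi}\le0.0114\,t.$$
With (19), this yields $N_J(t)\le(0.0114+0.265\,\omega)t$ on $(0,\pi/2]$.

For $t>\pi/2$, use $\cot\frac s2\le\frac2\pi(\pi-s)$ on $[\pi/2,\pi]$ to obtain
$$N_J(t)\le0.018+\omega\Big(\frac t\pi-\frac12+\frac\pi{24}\Big)\le0.018+0.201\,\omega t.$$

*Conclusion.* In view of (20), it remains to check for $0\le u\le4$ that
$$0.572+\chi+0.265\,\omega\le0.914,\qquad 0.585+\chi+0.201\,\omega\le0.914.\tag{21}$$
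Let $\varphi(u)=\chi+0.265\,\omega$. Its values at the integers, rounded upward, are:

| $u$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\varphi(u)$ | 0.265 | 0.324 | 0.327 | 0.323 | 0.327 |

Differentiation gives $|\chi''|\le3\sqrt3/(8\pi^3)<0.021$. Also $|\omega''|\le1/3$, because $\omega$ is the characteristic function of a logistic distribution with variance $1/3$. Thus $|\varphi''|\le0.11$, and linear interpolation gives $\varphi\le0.327+0.11/8<0.341$ on $[0,4]$. This proves the first inequality in (21). Since $\chi\le0.289$, the second follows from
$$\chi+0.201\,\omega\le0.76\,\varphi+0.24\,\chi<0.329.$$

### Proof of (ii)

The function $s\mapsto R(2\pi-s)$ is the Euclidean norm of two nonnegative, increasing, convex functions that vanish at $0$. It therefore has the same properties. Direct evaluation gives
$$R(3\pi/2)<0.1296,\qquad R(\pi)<0.2964,\qquad R(\pi/2)<0.6527.$$
For $t\le\pi/2$, convexity and (19) give $N_R(t)\le(0.0648+0.3232)t=0.388t$.

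The trapezoidal rule overestimates the integral of a convex function, so
$$N_R(\pi)=\int_{\pi/2}^{2\pi}R\,\mathrm dt\le\frac\pi2\,(0.3264+0.2964+0.1296)<0.377\pi.$$
On $(\pi/2,\pi]$, $N_R'(t)=R(t)+R(2\pi-t)\ge\frac12$. Hence $N_R(t)\le0.377\pi-(\pi-t)/2\le0.377t$ there.

### Proof of (iii)

For $t\le\pi$, (8) and $\cos\frac t2\ge0$ give
$$|\hat g_-(t)|=\frac{\big|(1-\tau)e^{-u/2}e^{-it/2}+\frac u{2b}\frac y\pi\big|}{2\sqrt{b^2+y^2}}\le\frac{\big|(1-\tau)e^{-it/2}+\frac y\pi\big|}{2y}=R(t).$$
By (9), $\operatorname{Re}\hat g_-(t)$ has the sign of
$$(2\pi-t)(\cos t-e^{-u})+u\sin t.$$
On $[\pi/2,\pi]$, this is at most $1-\pi/e<0$. For $t=2\pi-s$ with $0<s\le\pi$, the inequality $s\cos s\le\sin s$ bounds it by $(1-u)\sin s-e^{-u}s\le0$.

With (9), it follows that $-(1-\tau)/2\le\operatorname{Re}\hat g_-\le0$ on $[\pi/2,2\pi)$. Since $J\le J_0$, also $|\hat g_-|\le R$ on this interval. ∎
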